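# An Exact Analogue of Squared Prediction Error for Manifold Fitting under Isotropic Noise

Claude

*Autonomous unpublished manuscript*

*Key words and phrases.* Principal curves, manifold estimation, cross-validation, loss function, Schwarz potential, oracle inequality.

## Abstract

Duchamp and Stuetzle showed that principal curves in the plane are saddle points of the expected squared distance to the data, so that cross-validating this distance has no justification. We ask whether another loss function does better.

For admissible principal loops in the plane the answer is no. A bounded measurable loss that they minimize, for all densities near a given one, assigns the same values to almost all nearby curves.

For the manifold that generated the data the answer is yes, if the noise is isotropic. Near every closed analytic submanifold of Euclidean space we construct a loss that agrees with squared distance to leading order and has constant Laplacian. Isotropic noise confined to its domain shifts its expectation by an amount that does not depend on the manifold. The noise law may be unknown and may vary from point to point. For hypersurfaces the loss is unique up to a factor.

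For unimodal isotropic noise, hold-out cross-validation with this loss satisfies an oracle inequality for the distance to the *noise-free* data. The comparison is with the best analytic candidate whose prescribed tube contains the validation sample. The remainder is nearly of order $1/n$ when the noise-free data have a density bounded above and below on a closed $C^2$ manifold.

## Contents

1. Introduction
2. Principal Loops Minimize No Useful Loss
3. The Potential of a Manifold
4. Extremal Properties of the Generating Manifold
5. Choosing Complexity by Cross-validation
6. Conclusions and Open Problems

A. Proof of Theorem 2

B. Proof of Proposition 1

## 1 Introduction

Suppose that we observe copies of $X=Y+Z$, where $Y$ lies on an unknown curve or surface $\Gamma_0$ and $Z$ is noise. Any flexible method for recovering $\Gamma_0$ produces fits of varying complexity, and one of them has to be chosen.

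In regression this choice rests on an identity. If the response is $V=f_0(U)+Z$ with $E(Z\mid U)=0$, then
$$E(V-f(U))^2=E(f_0(U)-f(U))^2+EZ^2 .\tag{1}$$
The left side can be estimated from new data, the first term on the right is the error of interest, and the last term does not involve $f$. Thus (1) both characterizes $f_0$ and justifies cross-validation, with no model for the noise. This paper looks for a counterpart of (1) in which no coordinate is singled out as the response.

**Principal curves and squared distance:** The usual substitute for the left side of (1) is $I[\Gamma]=E\,d_\Gamma(X)^2$, where $d_\Gamma$ is the distance to $\Gamma$. Its critical points are the principal curves of Hastie and Stuetzle (1989). These are defined by the condition $E(X\mid\pi_\Gamma(X))=\pi_\Gamma(X)$, where $\pi_\Gamma$ is the nearest point projection.

The substitute has two defects. The generating curve is usually not a critical point. Moreover, Duchamp and Stuetzle (1994, 1996) proved that admissible principal curves in the plane are never local minima. They asked which characteristic of the density should be estimated, and left open the problem of choosing complexity automatically.

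**A different loss:** The regression loss $S(u,v)=(v-f(u))^2$ vanishes to second order on the graph of $f$ and satisfies $\partial_v^2S=2$. The second property is what gives (1), because the noise acts in the direction $v$. For noise with no preferred direction, this suggests replacing $\partial_v^2$ by the Laplacian. For a manifold $\Gamma$ of codimension $m$ we therefore solve
$$\Delta S_\Gamma=2m,\qquad S_\Gamma=d_\Gamma^2\,\varphi,\qquad\varphi\text{ analytic}.$$
We call $S_\Gamma$ the *potential* of $\Gamma$. For a plane curve with curvature $\kappa$ and normal coordinate $v$ it begins $v^2+\kappa v^3/3+\cdots$.

**Earlier work:** Tibshirani (1992) replaces distance by the likelihood of a parametric noise model. Kégl et al. (2000) bound the length of the curve, while Meng and Eloyan (2021) and Meng and Perez (2026) penalize roughness. Biau and Fischer (2012) prove oracle inequalities for selecting such parameters, but their risk is $I$, the distance to the noisy data. Gerber and Whitaker (2013) make principal curves minima of an objective that involves a conditional expectation and so is not an expected loss. Delattre and Fischer (2019) and Divol (2021) choose complexity from the data when the noise tends to zero.

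The rates of Aamari and Levrard (2019) and Puchkin and Spokoiny (2022) also need vanishing noise. At a fixed noise level, Aizenbud and Sober (2021) treat data uniform on a tube. Genovese et al. (2012) show that rates under Gaussian noise are logarithmic for manifolds of positive reach.

Several ingredients are borrowed. For hypersurfaces, $S_\Gamma$ is a multiple of the modified Schwarz potential of Khavinson and Shapiro (see Shapiro (1992)). Our series for it follows Hadamard's (1923) construction of elementary solutions. Correcting a loss for measurement error of known law is an idea of Stefanski (1989) and Nakamura (1990). Al-Sharadqah and Chernov (2009) remove the leading bias in circle fitting. Section 2 uses Osband's principle (see Fissler and Ziegel (2016)), and Section 5 uses the standard hold-out argument (Massart (2007)). We know of no earlier use of the potential as a statistical loss.

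**Summary of results:**

1. No bounded measurable loss singles out admissible principal loops in the plane, even among densities close to a given one (Theorem 1).
2. Every closed analytic manifold has a unique potential on a tube whose radius is proportional to its scale of analyticity (Theorem 2).
3. For isotropic noise that stays in this tube,
$$E\,S_\Gamma(X)=E\,S_\Gamma(Y)+\frac mD\,E|Z|^2 .\tag{2}$$
If a loss comparable to $d_\Gamma^2$ has such an identity, then $\Gamma$ is analytic. In codimension one that loss is a multiple of $S_\Gamma$ (Theorem 3).
4. For unimodal isotropic noise, cross-validating the potential selects nearly the best of the analytic candidates whose tubes contain the validation sample. The rule uses no information about the noise law or its level (Theorem 4).
5. Suppose also that $Y$ has a density bounded above and below on a closed connected manifold $\Gamma_0$. For analytic $\Gamma_0$ and small bounded noise of fixed size, the resulting estimator has a nearly parametric rate. For $\Gamma_0$ of class $C^\beta$ and noise tending to zero, it adapts to $\beta$ (Theorem 5).

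**Notation and conventions:** A *manifold* is a compact $k$-dimensional submanifold of $\mathbf R^D$ without boundary. We assume $1\le k<D$ and put $m=D-k$. The *reach* of a manifold is the largest $r$ such that every point at distance less than $r$ has a unique nearest point on it.

The noise is *isotropic* if the conditional law of $Z$ given $Y$ is invariant under rotations. It is *unimodal isotropic* if $Z=\rho W$, with $\rho\ge0$ and $W$ uniform on the unit ball and independent of $(Y,\rho)$. This covers every conditional density that decreases with $|z|$, including Gaussian noise whose variance depends on $Y$.

The *noise-free error* of $\Gamma$ is
$$R(\Gamma)=E\min\{d_\Gamma(Y)^2,1\}.$$
Positive constants $c,C$ may change from line to line. They depend only on $D$ unless we say otherwise.

## 2 Principal Loops Minimize No Useful Loss

In this section $D=2$ and $k=1$. Densities are smooth on a compact region $\Omega$ and positive in its interior. Let $\Gamma$ be a smooth loop with arc length parameterization $x(s)$, normal $N(s)$ and curvature $\kappa(s)$.

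Following Duchamp and Stuetzle, we call $\Gamma$ *admissible* if two conditions hold. Every point of $\Omega$ has a unique nearest point $x(s)$. The resulting coordinates $x=x(s)+vN(s)$ identify $\Omega$ diffeomorphically with a band $v_-(s)\le v\le v_+(s)$, where $v_-<0<v_+$ are smooth. Loops $C^2$-close to an admissible loop are admissible.

An admissible loop is principal for $p$ exactly when $E_p(v\mid s)=0$. In that case Theorem 3 and Remark 4 of Duchamp and Stuetzle (1994) give the second variation of $I$ in the direction $fN$ as
$$2\int_\Gamma\big(Qf^2-Pf'^2\big)\,ds,\tag{3}$$
where $P$ and $Q$ are positive continuous functions.

Fix such a pair $(\Gamma,p)$. Let $f_1=1,f_2,f_3,\dots,f_J$ be the constant, cosines and sines on $\Gamma$, in order of frequency. Take $J\ge3$ so large that (3) is negative for $f_J$. For $t$ in a small ball $B\subset\mathbf R^J$ about the origin, let $\Gamma_t$ be the loop
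$$x_t(s)=x(s)+\sum_it_if_i(s)N(s).$$
Write $\Lambda(t,x)$ for the loss incurred by $\Gamma_t$ when $x$ is observed.

**Theorem 1.** *Let $\Lambda$ be bounded and measurable on $B\times\Omega$, and let $\mathcal V$ be an open $C^\infty$ neighborhood of $p$. Suppose that $t$ minimizes $E_q\Lambda(\cdot,X)$ over $B$ whenever $\Gamma_t$ is principal for a density $q\in\mathcal V$. Then there is a function $a$ such that, for almost every $t$ near $0$,*
$$\Lambda(t,\cdot)=a\ \text{ a.e.}\qquad\text{and}\qquad E_p\Lambda(t,X)=E_p\Lambda(0,X).$$

*Proof.* Let $(s,v)$ be the normal coordinates of $\Gamma_t$, and put $c_t(s)=E_p(v\mid s)/E_p(v^2\mid s)$. The density $q_t$ proportional to $(1-c_t(s)v)p$ has $\Gamma_t$ as a principal curve. It is smooth in $(t,x)$, and $q_0=p$. Shrink $B$ so that $q_t\in\mathcal V$.

*Step 1: the first derivative.* Let $\nu(t,x)$ be a test function on $B\times\operatorname{int}\Omega$ such that
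$$\int v\,\nu\,(1-\kappa v)\,dv=0\tag{4}$$
on every normal segment of every $\Gamma_t$. Let $\chi\ge0$ be a test function on $B$ that equals $1$ wherever $\nu(t,\cdot)\neq0$. For small $|\eta|$ put $r=\chi q_t+\eta\nu$.

For each $t$, the function $r(t,\cdot)$ is a nonnegative multiple of a density in $\mathcal V$ for which $\Gamma_t$ is principal. Hence the smooth function
$$\epsilon\mapsto\iint\Lambda(t+\epsilon e_i,x)\,r(t,x)\,dx\,dt=\iint\Lambda(t,x)\,r(t-\epsilon e_i,x)\,dx\,dt$$
has a minimum at $0$. Differentiate it and subtract the case $\eta=0$. This shows that the distribution $\partial_i\Lambda$, the derivative in $t_i$ at fixed $x$, annihilates every $\nu$ satisfying (4). Therefore
$$\partial_i\Lambda=v\,g_i(t,s)$$
for some distribution $g_i$.

*Step 2: symmetry of second derivatives.* Let $a_i$ and $b_i$ be the tangential and normal components of $\partial x_t/\partial t_i$. At $t=0$ we have $b_i=f_i$. Let primes denote arc length derivatives on $\Gamma_t$.

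Differentiate $x=x_t(s)+vN_t(s)$ at fixed $x$. This gives $\partial_jv=-b_j$, and shows that the coordinate $s$, measured in arc length, changes at the rate $-a_j+vb_j'/(1-\kappa v)$. Thus
$$\partial_j\partial_i\Lambda=-b_jg_i+v\Big(\frac{\partial g_i}{\partial t_j}-a_jg_i'\Big)+\frac{v^2}{1-\kappa v}\,b_j'g_i' .$$
The left side is symmetric in $i$ and $j$. Multiplying by $1-\kappa v$ and comparing powers of $v$ shows that each of the three coefficients is symmetric. In particular,
$$b_jg_i=b_ig_j,\qquad b_j'g_i'=b_i'g_j' .$$

After shrinking $B$, neither $b_1$ nor $b_2b_3'-b_3b_2'$ vanishes. The first relation gives $g_i=\lambda b_i$ with $\lambda=g_1/b_1$. The second then gives $\lambda'=0$, so $\lambda$ depends only on $t$.

Since $\partial_i(v^2)=-2vb_i$, we have $\partial_i\Lambda=-\frac12\lambda\,\partial_i(v^2)$. Using symmetry once more gives $\partial_j\lambda=(b_j/b_1)\,\partial_1\lambda$. The function $b_2/b_1$ is not constant in $s$, so $\partial_1\lambda=0$, and $\lambda$ is constant. Consequently
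$$\Lambda(t,x)=-\tfrac12\lambda\,d_{\Gamma_t}(x)^2+a(x)\quad\text{a.e.}$$

*Step 3: the constant vanishes.* Write $I_q$ for the functional $I$ under the density $q$. By hypothesis, $\lambda I_{q_t}[\Gamma_t]\ge\lambda I_{q_t}[\Gamma_{t'}]$ for almost all $(t,t')$. By continuity this holds for all $(t,t')$. At $t=0$ the form (3) is positive for $f_1$ and negative for $f_J$, so $\lambda=0$.

Finally, minimality gives $E_p\Lambda(0,X)\le E_pa(X)$. It also gives $E_{q_t}a(X)\le E_{q_t}\Lambda(0,X)$ for almost all $t$. Letting $t\to0$ proves the last assertion. ∎

**Remark 1.** A principal curve generates its density through the centered noise $X-\pi_\Gamma(X)$. So the theorem also shows that no such loss identifies the generating loop under *all* centered noise. Some further assumption, such as isotropy, is needed.

## 3 The Potential of a Manifold

### 3.1 Analyticity at a Given Scale

**Definition 1.** *Let $0<h\le1$. A manifold $\Gamma$ is analytic at scale $h$ if, for every $y\in\Gamma$, it coincides inside the ball $B(y,h)$ with the graph over its tangent plane at $y$ of a map $g_y$ that extends holomorphically to $\{s\in\mathbf C^k:|s|<h\}$ with $|g_y|\le h$.*

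By compactness, every analytic manifold is analytic at some scale. The Schwarz lemma gives $|g_y(s)|\le|s|^2/h$. Hence $\Gamma$ is also analytic at all smaller scales, and
$$\operatorname{dist}(y'-y,T_y\Gamma)\le|y'-y|^2/h\qquad(y,y'\in\Gamma).\tag{5}$$
By Theorem 4.18 of Federer (1959), (5) implies that the reach is at least $h/2$.

### 3.2 Construction

On the tube $\{d_\Gamma<h/2\}$ put
$$q=d_\Gamma^2,\qquad b=\tfrac14(\Delta q-2m),\qquad\mathcal E=(x-\pi_\Gamma x)\cdot\nabla .$$
Then $\nabla q=2(x-\pi_\Gamma x)$, and $b=0$ on $\Gamma$. The product rule gives
$$\Delta(Uq^j)=q^j\Delta U+4j\,q^{j-1}\big(\mathcal E+b+\tfrac m2+j-1\big)U .$$
So the series
$$S_\Gamma=\sum_{j\ge1}U_j\,q^j\tag{6}$$
formally satisfies $\Delta S_\Gamma=2m$ if
$$4j\big(\mathcal E+b+\tfrac m2+j-1\big)U_j=F_j,\qquad F_1=2m,\quad F_j=-\Delta U_{j-1}\ \ (j\ge2).$$

These are ordinary differential equations along the normal segments $x_\xi=\pi_\Gamma x+\xi(x-\pi_\Gamma x)$. The function $w(x)=\exp\int_0^1b(x_\xi)\,d\xi/\xi$ satisfies $\mathcal Ew=bw$. It is therefore an integrating factor, and we define
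$$U_j(x)=\frac1{4j\,w(x)}\int_0^1\xi^{\,m/2+j-2}\,(wF_j)(x_\xi)\,d\xi .\tag{7}$$

**Theorem 2.** *There is $c_0=c_0(D)>0$ such that, if $\Gamma$ is analytic at scale $h$, the series (6) converges on $\{d_\Gamma<c_0h\}$. Its sum is the only solution of $\Delta S=2m$ there of the form $d_\Gamma^2\varphi$ with $\varphi$ analytic. On this tube*
$$|\varphi-1|\le C\,d_\Gamma/h\le\tfrac12 .\tag{8}$$

The proof is in Appendix A. Let $H$ be the trace of the second fundamental form. Then $b=-\frac12\langle H,x-\pi_\Gamma x\rangle+O(d_\Gamma^2)$, and (7) gives
$$S_\Gamma(x)=d_\Gamma(x)^2\Big(1+\frac{\langle H,x-\pi_\Gamma x\rangle}{m+2}+O(d_\Gamma^2)\Big).$$

**Example 1 (The Circle).** The circle $|x|=a$ in the plane has potential
$$S(x)=\tfrac12(|x|^2-a^2)-a^2\log(|x|/a).$$
Let $Y$ lie on the circle of radius $a_0$, and let $Z$ be isotropic with $0<|Z|<a_0$. Among concentric circles, squared distance is minimized at the radius $E|X|$, which exceeds $a_0$. The potential is minimized at $\exp E\log|X|$, which equals $a_0$ because $\log|x|$ is harmonic.

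## 4 Extremal Properties of the Generating Manifold

**Theorem 3.** *(a) Let $\Gamma$ be analytic at scale $h$ and let the noise be isotropic. Suppose that $d_\Gamma(Y)+|Z|<c_0h$ almost surely. Then identity (2) holds.*

*(b) Conversely, let $\Gamma$ be a $C^2$ manifold. Let $S$ be continuous near $\Gamma$ and bounded above and below by positive multiples of $d_\Gamma^2$. Suppose there is $r>0$ such that, for each rotation invariant $Z$ with $|Z|\le r$, the difference $E\,S(y+Z)-S(y)$ is the same for all $y$ with $d_\Gamma(y)<r$. Then $\Gamma$ is analytic. If $m=1$, then $S$ is a constant multiple of $S_\Gamma$ near $\Gamma$.*

*Proof.* (a) Given $Y$ and $|Z|$, the point $X$ is uniform on a sphere about $Y$. The function $x\mapsto S_\Gamma(x)-\frac mD|x-Y|^2$ is harmonic on the enclosed ball. Apply the mean value property and take expectations.

(b) Taking $Z$ with a smooth density shows that $S$ is smooth near $\Gamma$. Shrinking $Z$ and applying Taylor's formula shows that $\Delta S$ is constant. Hence $S$ is analytic.

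At a point of $\Gamma$ the gradient of $S$ vanishes and the Hessian is positive definite on the normal space. The derivatives of $S$ in $m$ independent normal directions therefore cut out an analytic manifold of dimension $k$ near that point. It contains $\Gamma$ locally, so the two coincide locally.

If $m=1$, then $S$ vanishes to second order on an analytic hypersurface, so $S/d_\Gamma^2$ is analytic. The constant $\Delta S$ is positive, and the uniqueness argument of Theorem 2 applies. ∎

**Corollary 1.** *Let the support of $Y$ be a connected manifold $\Gamma_0$ that is analytic at scale $h_0$. Let the noise be isotropic with $|Z|<c_0h_0$.*

1. *Every $\Gamma$ as in Theorem 3(a) satisfies*
$$\tfrac12E\,d_\Gamma(Y)^2\le E\,S_\Gamma(X)-E\,S_{\Gamma_0}(X)\le\tfrac32E\,d_\Gamma(Y)^2 .$$
*In particular, $\Gamma_0$ is the unique global minimizer among the connected ones.*
2. *If $m=1$, then $S_{\Gamma_0}$ is the unique solution of the linear program*
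$$\text{minimize }E\,S(X)\quad\text{subject to }S\ge0,\ \Delta S=2\ \text{ on }\{d_{\Gamma_0}<c_0h_0\}.$$

*Proof.* Part 1 follows from (2) and (8). For part 2, note that (2) holds for every feasible $S$. So $S$ is optimal exactly when it vanishes on $\Gamma_0$. Being nonnegative, it then vanishes to second order, and Theorem 2 identifies it. ∎

**Remark 2.** Consider a variation of $\Gamma_0$, with normal field $f$, through manifolds as in Theorem 3(a) that are analytic at a common scale. By (2) and (8), the second variation of $E\,S_\Gamma(X)$ is $2E|f(Y)|^2$. The negative term of (3) has disappeared. For a circle with small noise this applies to sines and cosines of every frequency.

**Remark 3.** If the linear program is restricted to nonnegative quadratic polynomials, it is solved by the squared distance to the hyperplane spanned by the leading principal components. In this sense it is a nonlinear form of principal component analysis.

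## 5 Choosing Complexity by Cross-validation

### 5.1 The Oracle Inequality

A *candidate* is a manifold $\Gamma$ together with a scale $h_\Gamma$ at which it is analytic. Fix a small number $\theta$, and let $\Omega_\Gamma=\{d_\Gamma\le\theta h_\Gamma\}$. Given independent copies $X_1,\dots,X_n$ of $X$, define
$$\mathrm{CV}(\Gamma)=\frac1n\sum_{i=1}^nS_\Gamma(X_i)$$
if every $X_i$ lies in $\Omega_\Gamma$, and $\mathrm{CV}(\Gamma)=\infty$ otherwise. The number $\theta$ need not be tuned to the data. For instance, one may take $\theta=1/\log n$.

Consider $M$ candidates chosen independently of the $X_i$, at least one of which has a finite score. Let $\hat\Gamma$ minimize $\mathrm{CV}$. Let $R_*$ be the smallest noise-free error among the candidates with finite score.

**Definition 2.** *We call $Y$ regular if it has a density on a $C^2$ manifold $\Gamma_0$ of reach at least $\tau$, where $0<\tau\le1$, and the ratio of the supremum to the infimum of this density is at most $A$.*

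**Theorem 4.** *There are constants $K$ and $\theta_0$, depending only on $D$, with the following property. Let the noise be unimodal isotropic, let $0<\theta\le\theta_0$ and $0<\delta<1$, and put $\epsilon_n=\log(2M^2/\delta)/n$. Outside an event of probability $\delta$, the following statements hold whenever $\hat\Gamma$ is defined.*

*(i) For any law of $Y$,*
$$R(\hat\Gamma)\le(1+C\theta)R_*+C\sqrt{\epsilon_n}\qquad\text{and}\qquad P(\rho>K\theta h_{\hat\Gamma})\le2\epsilon_n .$$

*(ii) If $Y$ is regular and $\theta\le\theta_1$, then*
$$R(\hat\Gamma)\le(1+C\theta)R_*+C\theta^{-3k}\epsilon_n^{\,1-C\theta},$$
*where $\theta_1$ and $C$ depend only on $D$, $\tau$ and $A$.*

*(iii) In case (ii), suppose that $\hat\Gamma$ is connected and that $P(Y\in B(y,\theta h_{\hat\Gamma}))>2\epsilon_n$ for all $y\in\Gamma_0$. Then $\pi_{\hat\Gamma}$ maps $\Gamma_0$ diffeomorphically onto $\hat\Gamma$.*

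The probabilities inside (i) and (iii) refer to a new observation. The second inequality in (i) excludes interpolating and space-filling fits, because it bounds the scale of $\hat\Gamma$ below in terms of the size of the noise. With $\theta=1/\log n$, part (ii) reads
$$R(\hat\Gamma)\le\Big(1+\frac C{\log n}\Big)R_*+C(\log n)^{3k}\,\frac{\log(2M/\delta)}n .$$
Up to logarithms, this is the form of the oracle inequality for hold-out selection in regression.

The proof needs two facts. The first says that a finite score certifies that identity (2) nearly applies. Let
$$G_\Gamma=\{\rho\le K\theta h_\Gamma,\ \ d_\Gamma(Y)\le(K+1)\theta h_\Gamma\}.$$

**Lemma 1.** *The constants $K$ and $\theta_0$ can be chosen so that $P(G_\Gamma^c)\le2P(X\notin\Omega_\Gamma)$ for every candidate.*

*Proof.* Write $h=h_\Gamma$ and $r=K\theta h$, with $K\ge1$. Suppose a ball of radius $r$ meets $\Omega_\Gamma$. By (5), the intersection lies within $\theta h+16r^2/h$ of a tangent plane of $\Gamma$. So it fills at most a fraction $C(1/K+K\theta)$ of the ball.

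A ball of radius $\rho\ge r$ is covered by at most $(3\rho/r)^D$ balls of radius $r$. Choose $K$ large and then $\theta_0$ small. Then $\Omega_\Gamma$ fills at most half of any ball of radius $\rho\ge r$.

If instead $\rho\le r$ and $d_\Gamma(Y)>(K+1)\theta h$, then $B(Y,\rho)$ misses $\Omega_\Gamma$. Hence $P(X\notin\Omega_\Gamma\mid Y,\rho)\ge\frac12$ on $G_\Gamma^c$. ∎

Let $\bar S_\Gamma$ equal $S_\Gamma$ on $\{d_\Gamma\le(2K+1)\theta h_\Gamma\}$ and $0$ elsewhere. After decreasing $\theta_0$, this is well defined and takes values in $[0,1]$. The second fact is a variance bound, proved in Appendix B.

**Proposition 1.** *Let $Y$ be regular and $\theta\le\theta_1$. There is an exponent $\alpha=1-C\theta\ge\frac12$ such that any two candidates satisfy*
$$E\big[(\bar S_\Gamma-\bar S_{\tilde\Gamma})^2(X);\,G_\Gamma\cap G_{\tilde\Gamma}\big]\le C\theta^{2-3k}\big(R(\Gamma)+R(\tilde\Gamma)\big)^\alpha .$$
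*The constants depend only on $D$, $\tau$ and $A$.*

*Proof of Theorem 4.* We may assume $\epsilon_n\le1$. Let $\mathcal A$ be the set of candidates with $P(X\notin\Omega_\Gamma)\le\epsilon_n$. A candidate outside $\mathcal A$ has a finite score with probability at most $e^{-n\epsilon_n}$. So, outside an event of probability $\delta/2$, all candidates with finite score belong to $\mathcal A$. Lemma 1 then gives the second inequality in (i).

Take $\Gamma,\tilde\Gamma\in\mathcal A$, with errors $R$ and $\tilde R$. Put $u=\bar S_\Gamma-\bar S_{\tilde\Gamma}$ and $G=G_\Gamma\cap G_{\tilde\Gamma}$. Then $|u|\le1$ and $P(G^c)\le4\epsilon_n$. On $G$ the function $u$ is harmonic in $B(Y,\rho)$, so $E[u(X);G]=E[u(Y);G]$. By (8),
$$E\,u(X)\ge(1-C\theta)R-(1+C\theta)\tilde R-8\epsilon_n .\tag{9}$$

By Bernstein's inequality, outside a further event of probability $\delta/2$, all such pairs satisfy
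$$E\,u(X)\le\frac1n\sum_iu(X_i)+\sqrt{2\epsilon_n\,E\,u(X)^2}+2\epsilon_n .\tag{10}$$
Now let $\Gamma=\hat\Gamma$, and let $\tilde\Gamma$ attain $R_*$. The sample mean in (10) is then $\mathrm{CV}(\hat\Gamma)-\mathrm{CV}(\tilde\Gamma)\le0$. Since $Eu^2\le1$, this proves (i).

For (ii), write $z=R+\tilde R$. Proposition 1 gives $Eu^2\le C\theta^{2-3k}z^\alpha+4\epsilon_n$. Distinguishing whether or not $z^{2-\alpha}\ge C\theta^{-3k}\epsilon_n$, we obtain
$$\sqrt{C\theta^{2-3k}z^\alpha\epsilon_n}\le\theta z+\big(C\theta^{-3k}\epsilon_n\big)^{1/(2-\alpha)}.$$
Since $\alpha\le1/(2-\alpha)\le1$, inequalities (9) and (10) give (ii).

For (iii), write $h=h_{\hat\Gamma}$. By Lemma 1, each ball $B(y,\theta h)$ with $y\in\Gamma_0$ contains a point within $(K+1)\theta h$ of $\hat\Gamma$. Hence $d_{\hat\Gamma}\le(K+2)\theta h$ on $\Gamma_0$.

By Lemma 4 in Appendix B, the plane $T_y\Gamma_0$ makes a small angle with the tangent plane of $\hat\Gamma$ at $\pi_{\hat\Gamma}y$. So $\pi_{\hat\Gamma}$ is a local diffeomorphism on $\Gamma_0$. Two distinct points with the same image would span a chord of length at most $C\theta h$ normal to $\hat\Gamma$. This is impossible, since so short a chord is nearly tangent to $\Gamma_0$. The image is open and closed, hence all of $\hat\Gamma$. ∎

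**Remark 4.** The cut-off at $\Omega_\Gamma$ would not suffice without the potential. In Example 1, with small noise, consider the circles of radii $a_0$ and $E|X|$. Both have finite scores. Squared distance selects the wrong one with probability tending to one, although $R_*=0$.

### 5.2 An Estimator with No Smoothing Parameter

Suppose we have $2n$ observations. For each $h=2^{-j}$ in $[n^{-1/(k+1)},1]$, consider the connected manifolds that are analytic at scale $h$, lie in $B(0,\log n)$ and have volume at most $\log n$. Let $\mathcal N_h$ be a smallest subset that approximates all of them within $1/n$ in Hausdorff distance.

1. For each $h$, minimize the score over $\mathcal N_h$, using the first $n$ observations and $\theta/4$ in place of $\theta$. Discard $h$ if no score is finite.
2. Choose $\hat\Gamma$ among these fits by minimizing the score on the other $n$ observations.

**Theorem 5.** *Let $Y$ be regular on a connected manifold $\Gamma_0$. Let the noise be unimodal isotropic with $P(\rho>\sigma)\le n^{-2}$; its law may depend on $n$. In each of the following cases, for large $n$ and with probability at least $1-5/n$, the estimate $\hat\Gamma$ is diffeomorphic to $\Gamma_0$ and satisfies the stated bound.*

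*(a) If $\Gamma_0$ is analytic at scale $h_0$, $\theta\le\theta_1$ is fixed, and $\sigma\le\theta h_0/16$, then*
$$R(\hat\Gamma)\le n^{-1+C\theta}.$$

*(b) If $\Gamma_0$ is $C^\beta$ for an integer $\beta\ge2$, $\theta=1/\log n$, and $\sigma\le(\log n)^{-3}$, then*
$$R(\hat\Gamma)\le(\log n)^C\big(n^{-2\beta/(2\beta+k)}+\sigma^{2\beta}\big).$$

*Here constants may depend on the law of $Y$ and on $\beta$.*

*Proof.* We first bound the size of $\mathcal N_h$. Each manifold in the class is a union of at most $Ch^{-k}\log n$ graphs of maps $g_y$ over $\{|s|\le h/2\}$. The Taylor series of $g_y$ converges geometrically there. So each graph is determined to within $1/(3n)$ by $y$, an orthonormal frame and $C(\log n)^k$ coefficients, each specified by $C\log n$ bits. Hence
$$\log|\mathcal N_h|\le Ch^{-k}(\log n)^{k+2}.\tag{11}$$

Next we find a good scale. In case (a), take the dyadic $h\in(h_0/2,h_0]$. For large $n$, the manifold $\Gamma_0$ itself belongs to the class.

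In case (b), take the smallest dyadic $h\ge\max\{n^{-1/(2\beta+k)},8\sigma/\theta\}$. By Whitney (1936), $\Gamma_0$ is the image of a compact analytic submanifold $\Sigma$ of a Euclidean space under a $C^\beta$ embedding $\iota$. Extend $\iota$ to a compactly supported $C^\beta$ map. Convolve it at scale $r$ with a real kernel whose Fourier transform is smooth, compactly supported and equal to $1$ near the origin.

The result $\iota_r$ is entire. It lies within $Cr^\beta$ of $\iota$ and converges to $\iota$ in $C^1$. Its first two derivatives are bounded on $\{|\operatorname{Im}x|\le r\}$, uniformly in $r$. For small $r$ the maps $\iota_r|_\Sigma$ are therefore uniformly bi-Lipschitz embeddings. The holomorphic inverse function theorem shows that $\iota_r(\Sigma)$ is analytic at scale $cr$. Taking $r=h/c$ gives a member of the class within $Ch^\beta$ of $\Gamma_0$.

In both cases $\sigma\le\theta h/8$, and for large $n$ some member of $\mathcal N_h$ lies within $\theta h/8$ of $\Gamma_0$. Its error is at most $n^{-2}$ in case (a) and $Ch^{2\beta}$ in case (b).

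Outside an event of probability $3/n$, all $2n$ noise radii are at most $\sigma$, and every point of $\Gamma_0$ is within $\theta h/8$ of one of $Y_1,\dots,Y_n$. The member just found then has a finite score in step 1. The fit chosen at this scale is within $\theta h/2$ of every point of $\Gamma_0$, so it has a finite score in step 2.

Apply Theorem 4(ii) with $\delta=1/n$, first to $\mathcal N_h$ using (11), and then to the $O(\log n)$ fits. This gives both bounds. In step 2 we have $\epsilon_n\le C(\log n)/n$, while $P(Y\in B(y,\theta h_{\hat\Gamma}))\ge c\,\theta^kn^{-k/(k+1)}$. So Theorem 4(iii) applies. ∎

## 6 Conclusions and Open Problems

The saddle point found by Duchamp and Stuetzle cannot be removed by changing the loss while keeping principal loops as the target. Under small isotropic noise it can be removed by changing both. An analytic generating manifold minimizes the expected potential, as the regression function minimizes the expected squared residual. Cross-validation is then justified for the same reason as in regression.

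Several restrictions remain. The noise must be isotropic, possibly after a known linear change of variables. A candidate can compete only if its scale is large compared with the noise. We have not treated manifolds with boundary, and we do not know whether the loss of $C\theta$ in the exponent of Theorem 4 is necessary.

The estimator of Section 5.2 searches very large nets. For hypersurfaces, the linear program of Corollary 1 suggests a convex replacement. That program also makes sense for densities not generated by our model, and its dual resembles the mother body problem of potential theory (Gustafsson (1998)). It would be useful to know what summary of a general density it provides.

## A Proof of Theorem 2

### A.1 Convergence and Stability

We allow complex graphs, because Appendix B needs to know how the potential depends on the manifold.

Let $g:\{s\in\mathbf C^k:|s|<1\}\to\mathbf C^m$ be holomorphic with $|g|\le\eta_0$, where $\eta_0$ is small. Put
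$$N(s)=\begin{pmatrix}-Dg^{\mathsf T}\\ I\end{pmatrix}(I+Dg\,Dg^{\mathsf T})^{-1/2},\qquad\Psi(s,v)=(s,g(s))+N(s)v .$$
For the bilinear dot product, the columns of $N$ are orthonormal and normal to the graph.

By Cauchy's estimates, $\Psi$ is within $C\eta_0$ of the identity in $C^1$ on $\{|s|,|v|<\frac12\}$. It is therefore biholomorphic there. Let $W_r=\Psi(\{|s|,|v|<r\})$. On $W_{1/2}$ define $\pi=\Psi(s,0)$ and $q=v\cdot v$.

The identities $\nabla q=2(x-\pi x)$ and $\nabla q\cdot\nabla q=4q$ still hold. At $v=0$ the derivative of $\pi$ is a projection of rank $k$, so $\Delta q=2m$ there. Thus (6) and (7) define a formal series $S_g$.

**Lemma 2.** *There are $\eta_0,r_0\in(0,\frac1{10})$ such that $S_g$ converges uniformly on $\{x\in\mathbf C^D:|x|<r_0\}$. There $\Delta S_g=2m$ and $S_g=q\varphi$, with $\varphi$ holomorphic and $|\varphi-1|\le C|v|$. If $|g|,|\tilde g|\le\eta_0/4$, then on the same ball*
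$$|S_g-S_{\tilde g}|\le C\sup|g-\tilde g|.\tag{12}$$

*Proof.* Write $\|\cdot\|_r$ for the supremum on $W_r$. On $W_{2/5}$, Cauchy's estimate and the Schwarz lemma give $|b|\le C|v|$. Hence $|w^{\pm1}-1|\le C|v|$, and (7) gives $|U_1-1|\le C|v|$.

Each $W_r$ contains the normal segments of its points. It also contains the ball of radius $\epsilon/2$ about each point of $W_{r-\epsilon}$. So (7) and Cauchy's estimate give, for $r\le\frac25$,
$$\|U_i\|_{r-\epsilon}\le\frac C{i^2\epsilon^2}\,\|U_{i-1}\|_r .$$
Apply this for $i=2,\dots,j$ with $\epsilon=1/(5j)$. Since $j!\ge(j/e)^j$,
$$\|U_j\|_{1/5}\le\frac{C(25Cj^2)^{j-1}}{(j!)^2}\le C_1^{\,j}.$$

The constant $C_1$ does not increase when $\eta_0$ decreases. Choose $r_0$ and $\eta_0$ so small that the ball $|x|<r_0$ lies in $W_{1/5}$ and $|v|^2\le1/(2C_1)$ on it. Then $\varphi=\sum_jU_jq^{j-1}$ converges uniformly, with $|\varphi-1|\le C|v|$. Termwise differentiation gives $\Delta S_g=2m$.

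For (12), put $g_\zeta=g+\zeta(\tilde g-g)$ for complex $\zeta$ with
$$|\zeta|<\zeta_0=\frac{3\eta_0}{4\sup|g-\tilde g|}.$$
Then $|g_\zeta|\le\eta_0$ and $\zeta_0\ge\frac32$. Every step of the construction is holomorphic in $\zeta$, and $|S_{g_\zeta}(x)|\le C$. The Schwarz lemma gives $|S_{g_1}(x)-S_{g_0}(x)|\le C/\zeta_0$. ∎

### A.2 Existence and Uniqueness

Suppose that, after a rigid motion and division of lengths by some $\ell\le h$, a piece of $\Gamma$ is the real graph of such a map $g$. At real points of $W_{1/2}$ the normal segments are shorter than the reach. So $\pi$ and $q$ are the true projection and squared distance. The two series therefore agree term by term, and
$$S_\Gamma(\ell x)=\ell^2S_g(x)\qquad(x\text{ real},\ |x|<r_0).\tag{13}$$

Since $|g_y(s)|\le|s|^2/h$, this applies at every $y\in\Gamma$ with $\ell=\eta_0h$. Existence and (8) follow for small enough $c_0$.

For uniqueness, suppose $u=d_\Gamma^2\psi$ is harmonic, with $\psi$ analytic. In local normal coordinates, expand $u$ in homogeneous polynomials in $v$. The Laplacian equals $\Delta_v$ plus terms that lower the degree in $v$ by at most one. So the lowest nonzero term of $u$ would be harmonic in $v$ and divisible by $|v|^2$.

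A homogeneous harmonic polynomial is orthogonal on the unit sphere to all polynomials of lower degree. If it is divisible by $|v|^2$, it is therefore orthogonal to itself, and so it vanishes. Thus $u=0$ near $\Gamma$, and by analyticity on the whole tube. ∎

## B Proof of Proposition 1

The errors $R(\Gamma)$ and $R(\tilde\Gamma)$ control the distance between the candidates at real points, in mean square. Inequality (12) needs a uniform bound at complex points. We pass from one to the other at a small cost in the exponent. In this appendix constants may depend on $D$, $\tau$ and $A$.

### B.1 From Real to Complex Points

**Lemma 3.** *Let $F$ be holomorphic with $|F|\le1$ on the polydisc of radius $4$ in $\mathbf C^k$. Let $\eta$ be its $L^2$ norm on $[-1,1]^k$. If $0<\vartheta\le\frac14$ and $|z|\le\vartheta$, then*
$$|F(z)|\le C\vartheta^{-3k/2}\eta^{1-2\vartheta}.$$

*Proof.* Expand $F=\sum_\mu c_\mu P_\mu$ in orthonormal products of Legendre polynomials. Laplace's integral bounds the classical Legendre polynomial of degree $j$ by $(|z|+\sqrt{1+|z|^2})^j\le e^{j|z|}$. Hence, for $|z|\le\vartheta$,
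$$|P_\mu(z)|\le C(1+|\mu|)^{k/2}e^{\vartheta|\mu|}.$$

Clearly $|c_\mu|\le\eta$. Also, $P_\mu$ is orthogonal to the Taylor polynomial of $F$ of degree $|\mu|-1$, so
$$|c_\mu|\le C\sum_{|\mu'|\ge|\mu|}4^{-|\mu'|}\le Ce^{-|\mu|}.$$
Combining the two bounds gives $|c_\mu|\le C\eta^{1-2\vartheta}e^{-2\vartheta|\mu|}$.

The expansion thus converges uniformly for $|z|\le\vartheta$. Its sum agrees with $F$ at real points, and therefore at complex points. Finally, $\sum_\mu(1+|\mu|)^{k/2}e^{-\vartheta|\mu|}\le C\vartheta^{-3k/2}$. ∎

### B.2 A Common Chart

Fix $y\in\Gamma_0$, and use coordinates with origin $y$ and horizontal plane $T_y\Gamma_0$. We use two standard consequences of the reach bound. Near $y$, the manifold $\Gamma_0$ is the graph of a map $g_0$ on $\{|s|\le\tau/4\}$ with $|g_0(s)|\le|s|^2/\tau$. For $r\le\tau/4$, the volume of $\Gamma_0\cap B(y,r)$ lies between $cr^k$ and $Cr^k$.

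**Lemma 4.** *There is $\gamma\in(0,\tau/8)$ with the following property. Let $\Gamma$ be analytic at scale $h$, put $\lambda=\gamma h$, and suppose $d_\Gamma\le\gamma\lambda$ on $\Gamma_0\cap B(y,\lambda)$. Then there is a holomorphic map $g$ on $\{|s|<\lambda\}$, with $|Dg|\le\eta_0/8$, whose real graph lies in $\Gamma$ and contains $\Gamma\cap B(y,\lambda)$. For real $s$ with $|s|\le\lambda/2$,*
$$|g(s)-g_0(s)|\le2\,d_\Gamma\big((s,g_0(s))\big).\tag{14}$$

*Proof.* Let $\bar y=\pi_\Gamma y$, so that $|\bar y-y|\le\gamma\lambda$. Let $e\in T_y\Gamma_0$ be a unit vector. The point $y+\lambda e/2$ is within $\gamma\lambda/\tau$ of a point of $\Gamma_0$. That point is within $\gamma\lambda$ of a point of $\Gamma\cap B(\bar y,\lambda)$. By (5), the latter is within $\gamma\lambda$ of $\bar y+T_{\bar y}\Gamma$. So the two tangent planes make an angle at most $C\gamma$.

On the complex ball of radius $2\lambda$ we have $|Dg_{\bar y}|\le C\gamma$. For small $\gamma$, the holomorphic inverse function theorem rewrites this graph over $T_y\Gamma_0$, on a domain containing $\{|s|<\lambda\}$, with slope at most $C\gamma$.

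The point of $\Gamma$ nearest to $(s,g_0(s))$ lies in $B(y,\lambda)$, hence on the graph of $g$. Since $g$ is $1$-Lipschitz, (14) follows. ∎

### B.3 The Variance Bound

Both candidates are analytic at the scale $h=\min\{h_\Gamma,h_{\tilde\Gamma}\}$. Put $\lambda=\gamma h$ and $u=\bar S_\Gamma-\bar S_{\tilde\Gamma}$, and define
$$\psi=\min\{d_\Gamma^2,1\}+\min\{d_{\tilde\Gamma}^2,1\},\qquad\omega(y)^2=h^{-k-2}\int_{\Gamma_0\cap B(y,2\lambda)}\psi .$$
By Fubini's theorem and the bound on the density ratio,
$$E\,\omega(Y)^2\le Ch^{-2}\big(R(\Gamma)+R(\tilde\Gamma)\big).\tag{15}$$

Distance functions are $1$-Lipschitz. So there is $c_1>0$ such that $\omega(y)\le c_1$ implies the hypothesis of Lemma 4 for both candidates. Set
$$\ell=\max\{16/\eta_0,\ 2K/r_0\}\,\theta h,\qquad\vartheta=4\sqrt k\,\ell/\lambda,\qquad\alpha=1-2\vartheta .$$
Thus $\vartheta$ is a constant multiple of $\theta$. Choose $\theta_1\le\theta_0$ so that $\vartheta\le\frac14$ and $(K+2)\theta\le\gamma^2$.

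Work on $G_\Gamma\cap G_{\tilde\Gamma}$, and write $y=Y$. Then $|X-y|\le K\theta h$, and $d=\max\{d_\Gamma(y),d_{\tilde\Gamma}(y)\}$ is at most $1$. There are three cases.

- If $d\ge\theta h$, then (8) gives $|u(X)|\le Cd^2$. Hence $u(X)^2\le C\psi(y)$.

- If $d<\theta h$ and $\omega(y)>c_1$, then $|u(X)|\le C\theta^2h^2\le Ch^2\omega(y)^\alpha$.

- If $d<\theta h$ and $\omega(y)\le c_1$, then Lemma 4 provides maps $g$ and $\tilde g$. By (14), $|g(0)|,|\tilde g(0)|\le2\theta h$. So both maps are bounded by $\eta_0\ell/4$ on $\{|s|<\ell\}$. The function $F(z)=h^{-1}(g-\tilde g)\big(\lambda z/(4\sqrt k)\big)$ satisfies the hypotheses of Lemma 3, and (14) shows that its $L^2$ norm is at most $C\omega(y)$. Since $|X-y|<r_0\ell$, relations (12) and (13) give
$$|u(X)|\le C\ell\sup_{|s|<\ell}|g-\tilde g|\le C\theta^{1-3k/2}h^2\omega(y)^\alpha .$$

In every case,
$$u(X)^2\le C\psi(Y)+C\theta^{2-3k}h^4\omega(Y)^{2\alpha}.$$
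Take expectations, and use Jensen's inequality and (15). Since $h\le1$ and $E\psi(Y)=R(\Gamma)+R(\tilde\Gamma)\le2$, the proposition follows. ∎
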